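# The Worst-Case Gap Between Fixed-Length and Asymptotic Strong Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the rate of $(\epsilon,n)$ fixed-length strong coordination can fall below the asymptotic rate. Take any nonconstant discrete source $p$ of finite entropy, any $L^1$ tolerance $\epsilon\in(0,2)$, and any $n$ above an explicit threshold. Up to a factor depending only on $\epsilon$, the largest gap over all target channels is
$$\inf_{\tau>0}\Big\{\sum_u p_u\ln\Big(1+\frac{\tau}{p_u}\Big)+\frac1{n\tau}\Big\}.$$
For alphabets of size $N$, fixed $\epsilon$ and $n\ge\ln\frac2{2-\epsilon}$, the worst-case gap has order $\ln(1+\sqrt{N/n})$ with two nodes, and $\ln(1+(N^{k-1}/n)^{1/k})$ with a fixed number $k$ of nodes. We also give fixed targets with bounded information densities whose rate correction, without common randomness, has order $-\sqrt{N/n}$ for large even $N$, or order $-n^{-\beta}$ for any $\beta\in(0,1/2)$ on countable alphabets.

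## I. Introduction

In strong coordination, an encoder observes an i.i.d. source and sends a message to a decoder, with which it shares limited common randomness. The source and the decoder's output must be close in $L^1$ distance to a prescribed i.i.d. pair [2]. The asymptotic rate region is known [3], [4]. Without common randomness, the optimal rate is Wyner's common information [5].

Less is known at finite length. Refined expansions exist for channel simulation with unlimited common randomness [7], [8], and there are finite-length bounds for empirical coordination [9]. With limited common randomness, the converse in [3] perturbs the target and loses a term of order $\epsilon\ln(|\mathcal U||\mathcal V|/\epsilon)$, which does not vanish with $n$. For Wyner's problem, Yu and Tan proved an exponential strong converse on finite alphabets, with a target-dependent exponent [10], and conjectured one on infinite alphabets [11]. Continuity and quantitative approximation of common information are studied in [12], [13].

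Cervia, Oechtering and Skoglund introduced $(\epsilon,n)$ fixed-length strong coordination in [6]. In [1] they proposed a characterization of the form
$$\text{rate}\ \ge\ \text{mutual information}+\mathsf Q^{-1}(\epsilon)\sqrt{\mathsf V/n}+O(\log n/n),\tag{1}$$
where $\mathsf Q$ is the Gaussian tail function and $\mathsf V$ is the variance of an information density.

We ask for the best correction term that an outer bound can have for a given source, uniformly over the target. The task-assignment example of [2] already shows that this term can be large. If $(U,V)$ is a uniform pair of distinct elements of a large $N$-set, its common information is about two bits. Yet independent outputs meet the tolerance at rate zero for all $n\le\epsilon N/2$.

For fixed $\epsilon$, we prove the outer bound
$$\text{rate}\ \ge\ \text{asymptotic rate}\ -\ \underbrace{O\Big(\inf_{\tau>0}\Big\{\sum_u p_u\ln\Big(1+\frac\tau{p_u}\Big)+\frac1{n\tau}\Big\}\Big)}_{\text{correction term}}.$$
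For every nonconstant source of finite entropy and all $n$ above an explicit threshold, we show that the order of this term cannot be improved. We are not aware of earlier matching bounds, either for a given source or in terms of the alphabet size.

### A. Contributions

*Problem formulation.* We study the largest difference between the asymptotic and the fixed-length rate, over all targets with a given source or a given alphabet size.

*Inner bound.* Theorem 1 constructs, for a given source and blocklength, a target that can be coordinated with no communication although its common information is large. The target channel is a discrete, non-uniform relative of Li's one-cold Poisson channel [15].

*Outer bound.* Theorem 2 is a converse with explicit constants that holds for every $\epsilon$, $n$ and common randomness rate. Its first step is the change of measure of Tyagi and Watanabe [14], which yields an approximate Markov chain. The main step makes this chain exact by adding a random list of source symbols to the auxiliary variable. A related deterministic rounding of product distributions appears in [16, Lemma 17].

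*Finite alphabets.* Theorem 3 gives the worst-case order jointly in $N$, $n$ and $\epsilon$, for any fixed number of nodes. For two nodes it also gives the exact leading constant in two regimes.

*Comparison with the normal approximation.* Theorem 4 shows that the effect persists for targets that do not depend on $n$. In particular, (1) is not a valid characterization.

### B. Organization of the paper

Section II describes the model, and Section III states the results. Sections IV and V prove the inner and outer bounds. Section VI discusses consequences and limitations. The remaining proofs are in the appendices.

## II. System model and background

### A. Notation and preliminary results

Logarithms are natural. We write $\mathbb D$ for relative entropy, $d$ for its binary version, and $x^-=\max\{-x,0\}$. The relations $\lesssim$ and $\asymp$ hide positive constant factors, which may depend on any subscripts. Let
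$$\phi(x)=x\ln x-x+1,\qquad L_\tau(x)=x\ln(1+\tau/x),\qquad L_\tau(0)=0 .$$
The function $L_\tau(x)$ is increasing and concave in each of $x$ and $\tau$, and $\min\{x,\tau\}\ln2\le L_\tau(x)\le\tau$.

We use the standard inequalities
$$(\sqrt x-1)^2\le\phi(x)\le(x-1)^2,\qquad b\,\phi(a/b)\le d(a\|b)\le\frac{(a-b)^2}{b(1-b)} .\tag{2}$$
We also use Pinsker's inequality $\|P-P'\|_1\le\sqrt{2\mathbb D(P\|P')}$ and the Bretagnolle–Huber inequality $\|P-P'\|_1\le2\sqrt{1-e^{-\mathbb D(P\|P')}}$.

Since $x\ln^2x\le4/e^2$ on $[0,1]$, any two pmfs satisfy the first bound below. The second follows by taking $P'$ uniform:
$$\big\|(\ln(P/P'))^-\big\|_{L^2(P)}\le 2/e,\qquad \|\ln P\|_{L^2(P)}\le\ln m+1\ \text{ for $P$ on $m$ points}.\tag{3}$$

For $\rho\in[0,1]$, put
$$\psi(\rho)=\phi(1+\sqrt\rho)+\phi(1-\sqrt\rho)=\sum_{j\ge1}\frac{\rho^j}{j(2j-1)} .$$
The next lemma is proved in Appendix A.

**Lemma 1.**

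1. For $x,y\ge0$, we have $\phi(x)+\phi(y)\ge-(x-1)(y-1)$.
2. If $X,Y\ge0$ satisfy $\mathbb EX=\mathbb EY=1$ and $\mathbb E[XY]=1-\rho$ with $\rho\in[0,1]$, then $\mathbb E\phi(X)+\mathbb E\phi(Y)\ge\psi(\rho)$.

### B. Point-to-point setting

The target $\bar P$ is a pmf on a countable set $\mathcal U\times\mathcal V$. Its first marginal $p$ is the *source*, which has finite entropy throughout.

The encoder observes $U^n\sim p^{\otimes n}$ and an independent uniform variable $C$ with at most $e^{nR_0}$ values. It sends a message $M$ with at most $e^{nR}$ values. The decoder generates $V^n$ from $(M,C)$. Both nodes may randomize privately, as in [3] and in the coding scheme of [1].

In the *$k$-node extension*, $V$ has $k-1$ components. Each is generated by its own decoder from $(M,C)$ and independent private randomness. Unless stated otherwise, $k=2$.

### C. Asymptotic case

Define
$$R_\infty(\bar P,R_0)=\inf_{U-W-V}\max\{I(U;W),\ I(UV;W)-R_0\},\qquad C_{\rm W}(\bar P)=R_\infty(\bar P,0),$$
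where $(U,V)\sim\bar P$ and $W$ takes values in a standard Borel space. For $k$ nodes, all $k$ components must be independent given $W$. On finite alphabets, $R_\infty$ is the optimal asymptotic rate, and the infimum is attained by a $W$ whose cardinality is bounded in terms of the alphabet sizes [3]. The quantity $C_{\rm W}$ is Wyner's common information.

If $U-W-V$, then for every pmf $\Pi$ with $\mathbb D(\bar P\|p\otimes\Pi)<\infty$,
$$I(UV;W)=\mathbb E\,\mathbb D(P_{U|W}\|p)+\mathbb E\,\mathbb D(P_{V|W}\|\Pi)-\mathbb D(\bar P\|p\otimes\Pi).\tag{4}$$

We need the following standard form of achievability.

**Lemma 2 (Soft covering).** Let $U-W-V$, and suppose that the information density $\imath(UV;W)$ has standard deviation at most $\sigma$. For $\delta\in(0,1)$, there is a code for the target $P_{UV}$ with no common randomness, $L^1$ error at most $\delta$, and rate at most
$$I(UV;W)+\sigma\sqrt{\frac8{n\delta}}+\frac1n\ln\frac{17}{\delta^2}.$$

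*Proof.* By [3, Sec. VII], the mixture generated by $m$ random codewords has expected $L^1$ distance at most $2\,\mathbb P\{\imath(U^nV^n;W^n)>\gamma\}+\sqrt{e^\gamma/m}$ from $P_{UV}^{\otimes n}$. Take $\gamma=nI(UV;W)+\sigma\sqrt{8n/\delta}$ and $m=\lceil16e^\gamma/\delta^2\rceil$. By Chebyshev's inequality, this distance is at most $\delta/2$.

Let the encoder draw the codeword index from its posterior given $U^n$. Replacing the mixture's first marginal by the true source at most doubles the distance. ∎

## III. Non-asymptotic case: definition and main results

**Definition 1 ([1], [6]).** For $\epsilon\in(0,2)$, the triple $(\bar P,R,R_0)$ is *$(\epsilon,n)$-achievable* if some code satisfies $\|P_{U^nV^n}-\bar P^{\otimes n}\|_1\le\epsilon$. We write $R_{\epsilon,n}(\bar P,R_0)$ for the least such $R$.

**Definition 2 (Worst-case gap).** Let
$$\Delta_p(\epsilon,n)=\sup\big\{R_\infty(\bar P,R_0)-R_{\epsilon,n}(\bar P,R_0)\big\},$$
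where the supremum is over all $R_0\ge0$ and all targets with source $p$. Let $\Delta_{N,k}(\epsilon,n)$ be the same supremum over $R_0\ge 0$ and all $k$-node targets whose alphabets have at most $N$ letters each.

The tolerance and the blocklength enter through
$$\lambda=\ln\frac2{2-\epsilon},\qquad\eta=\frac\lambda n ,$$
and the source enters through
$$\Gamma_p(\eta)=\inf_{\tau>0}\Big\{\sum_uL_\tau(p_u)+\frac\eta\tau\Big\}.$$

**Theorem 1 (Inner bound).** If $\sqrt\eta\le1-\max_up_u$, there is a target $\bar P$ with source $p$ and finite output alphabet such that $(\bar P,0,0)$ is $(\epsilon,n)$-achievable and
$$C_{\rm W}(\bar P)\ge\frac{\sqrt\epsilon}{200}\,\Gamma_p(\eta).$$

**Theorem 2 (Outer bound).** For every $\epsilon\in(0,2)$ and $n\ge1$, each $(\epsilon,n)$-achievable triple with source $p$ satisfies
$$R\ge R_\infty(\bar P,R_0)-\Gamma_p(22\eta)-3\sqrt\eta-9\eta .$$

The following properties of $\Gamma_p$ are proved in Appendix B.

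**Lemma 3.**

1. For $K\ge1$, $\Gamma_p(K\eta)\le\sqrt K\,\Gamma_p(\eta)$.
2. For $\eta\le1$, $\Gamma_p(\eta)\ge\sqrt\eta$. Moreover, $\Gamma_p(\eta)\to0$ as $\eta\to0$.
3. If $\tau$ solves $\tau\sum_u\min\{p_u,\tau\}=\eta$, then $\sum_uL_\tau(p_u)\le\Gamma_p(\eta)\le3\sum_uL_\tau(p_u)$.

Parts 1 and 2 show that the two theorems match.

**Corollary 1 (Closed result).** If $n\ge\lambda/(1-\max_up_u)^2$, then
$$\frac{\sqrt\epsilon}{200}\,\Gamma_p(\eta)\le\Delta_p(\epsilon,n)\le17\,\Gamma_p(\eta).$$

**Remark 1 (Examples).** For fixed $\epsilon$ and large $n$, Lemma 3 gives the following orders.

| Source | Order of $\Delta_p(\epsilon,n)$ |
|---|---|
| Uniform on $N\ge2$ letters | $\ln(1+\sqrt{N/n})$, uniformly in $N$ |
| Geometric | $\sqrt{(\ln n)/n}$ |
| $p_u\asymp u^{-z}$ with $z>1$ | $n^{-(z-1)/(2z-1)}$ |

In the last two rows, both sums in part 3 of the lemma have order $\tau\ln(1/\tau)$ and $\tau^{1-1/z}$, respectively.

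**Theorem 3 (Finite alphabets).** Let $N\ge2$ and $\eta\le1$.

1. For every $k\ge2$, with constants depending only on $k$,
$$\Delta_{N,k}(\epsilon,n)\asymp_k\ln\big(1+(N^{k-1}\eta)^{1/k}\big).$$
2. If $N\eta\ge1$, then $-4\le\Delta_{N,2}(\epsilon,n)-\ln(N\eta)\le17$.
3. We have
$$\Delta_{N,2}(\epsilon,n)\le\sqrt{8\eta}\,\big(\sqrt N+5\ln N+7\big).$$
Moreover, $\Delta_{N,2}(\epsilon,n)/\sqrt{8N\eta}\to1$ whenever $N\to\infty$, $\epsilon\to2$ and $N\eta\to0$.

The extremal targets in Theorems 1 and 3 depend on $n$. Those in the next theorem do not.

**Theorem 4 (Fixed targets).**

1. For every even $N$, there is a full-support $N\times N$ target such that, for every $\epsilon\in(0,2)$,
$$\limsup_{n\to\infty}\sqrt n\,\big(R_{\epsilon,n}(\bar P,0)-C_{\rm W}(\bar P)\big)\le\frac{12}{\sqrt\epsilon}-\frac{\epsilon\sqrt N}{10}.$$
2. For every $\beta\in(0,1/2)$, there is a target on countable alphabets such that, for every $\epsilon\in(0,2)$,
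$$R_{\epsilon,n}(\bar P,0)=C_{\rm W}(\bar P)-\Theta(n^{-\beta}).$$

In both cases, some optimal auxiliary variable satisfies $|\imath(UV;W)|\le3$ almost surely.

## IV. Inner bound

*Outline of the proof of Theorem 1.* We define a family of targets close to a product distribution and bound their common information from below. We then tune the family so that a silent code meets the tolerance. The last subsection proves the lower bounds in parts 1 and 2 of Theorem 3.

### A. The target distribution

Fix $0<\tau\le1/8$ and a finite subset $\mathcal K$ of $\mathcal U'=\{u:0<p_u\le1/2\}$. Put $q_u=\max\{p_u,\tau\}$.

The output is a vector $V=(V(u))_{u\in\mathcal K}$ of bits that are independent given $U$, with
$$\mathbb P\{V(u)=1\mid U\}=q_u-\tau\,\mathbf 1\{U=u\}.$$
Let $\Pi$ be the product of the Bernoulli$(q_u)$ laws. By (2) and $q_u\le1/2$,
$$\mathbb D(\bar P\|p\otimes\Pi)=\sum_{u\in\mathcal K}p_u\,d(q_u-\tau\|q_u)\le2\tau\sum_{u\in\mathcal K}\min\{p_u,\tau\}.\tag{5}$$

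### B. Analysis of the asymptotic rate

Let $U-W-V$, and define
$$X_u=\frac{\mathbb P\{U=u\mid W\}}{p_u},\qquad Y_u=\frac{\mathbb P\{V(u)=1\mid W\}}{q_u}.$$
Then $\mathbb EX_u=1$ and $\mathbb EY_u=1-\tau p_u/q_u$. The Markov chain gives $\mathbb E[X_uY_u]=1-\tau/q_u$.

Relative entropy with respect to a product measure is superadditive. Hence (2), (4) and (5) give
$$I(UV;W)\ge\sum_{u\in\mathcal K}\Big[p_u\mathbb E\phi(X_u)+q_u\mathbb E\phi(Y_u)-2\tau\min\{p_u,\tau\}\Big].$$
We bound each bracket separately.

*Case 1: $p_u>\tau$.* Here $q_u=p_u$. By part 1 of Lemma 1, the bracket is at least
$$\tau(1-p_u)-2\tau^2\ge\tau/4\ge L_\tau(p_u)/4 .$$

*Case 2: $p_u\le\tau$.* Here $q_u=\tau$, so $X_uY_u=0$ almost surely. Let $\alpha=\mathbb P\{X_u>0\}$. Jensen's inequality gives $\mathbb E\phi(X_u)\ge\ln(1/\alpha)$, and $\phi(0)=1$ gives $\mathbb E\phi(Y_u)\ge\alpha$. Minimizing over $\alpha>0$, the bracket is at least
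$$p_u\big(1+\ln(\tau/p_u)-2\tau\big)\ge p_u\ln(2\tau/p_u)\ge L_\tau(p_u).$$

Together the two cases give
$$C_{\rm W}(\bar P)\ge\frac14\sum_{u\in\mathcal K}L_\tau(p_u).\tag{6}$$

### C. Analysis of the $L^1$ distance and choice of $\tau$

Let $G(\tau)=\sum_{u\in\mathcal U'}\min\{p_u,\tau\}$ and $\eta'=\epsilon\eta/128$. Choose $\tau$ so that $\tau G(\tau)=\eta'$.

For every $t>0$ we have $G(t)\ge\min\{t,p(\mathcal U')\}$. The hypothesis gives $p(\mathcal U')\ge\sqrt\eta\ge8\sqrt{\eta'}$. It follows that $\tau\le\sqrt{\eta'}\le1/8$ and $G(\tau)\ge\tau$.

Let the decoder output $V^n\sim\Pi^{\otimes n}$, with no message and no common randomness. By (5), the $n$-letter relative entropy is at most $2n\eta'=\epsilon\lambda/64$. With $t=\epsilon/2$,
$$t\lambda=\sum_{j\ge1}\frac{t^{j+1}}j\le\frac32\sum_{i\ge1}\frac{t^{2i}}i=\frac32\ln\frac1{1-t^2}.$$
Thus $\epsilon\lambda/64\le-\ln(1-\epsilon^2/4)$, and the Bretagnolle–Huber inequality bounds the $L^1$ distance by $\epsilon$.

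It remains to compare (6) with $\Gamma_p$. Put $F=\sum_{u\in\mathcal U'}L_\tau(p_u)$, so that $F\ge G(\tau)\ln2$. At most one symbol has probability above $1/2$, and it contributes at most $\tau\le G(\tau)$ to $\sum_uL_\tau(p_u)$. Therefore
$$\Gamma_p(\eta')\le F+2G(\tau)<4F .$$
For a large enough finite $\mathcal K$, (6) and Lemma 3 now give
$$C_{\rm W}(\bar P)\ge\frac{\Gamma_p(\eta')}{16}\ge\frac1{16}\sqrt{\frac\epsilon{128}}\,\Gamma_p(\eta)\ge\frac{\sqrt\epsilon}{200}\Gamma_p(\eta).$$
This proves Theorem 1. ∎

### D. Finite alphabets

We use the rectangle argument from communication complexity. Let $\Pi=\pi^{\otimes k}$ be a product pmf on $\{1,\dots,N\}^k$, and let $\bar P=\Pi(\cdot\mid E)$ for a set $E$ with $\Pi(E)\ge1-\eta/2$. Since $\eta\le1$, we have $\Pi(E)\ge e^{-\eta}$.

Let all decoders sample independently from $\pi$. The resulting one-letter law $p\otimes\pi^{\otimes(k-1)}$ is at most $\bar P$ on $E$. It gives $E$ the mass
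$$\sum_u\pi(u)\,\Pi(E\mid u)^2/\Pi(E)\ge\Pi(E).$$
The $n$-letter $L^1$ error is therefore at most $2(1-e^{-n\eta})=\epsilon$, so $R_{\epsilon,n}(\bar P,0)=0$.

Given any admissible $W$, the conditional law of the $k$ components is supported on a box $\mathcal A_1\times\dots\times\mathcal A_k\subseteq E$. If every such box has $\Pi$-measure at most $\kappa$, then
$$\Delta_{N,k}\ge C_{\rm W}(\bar P)\ge\ln\big(\Pi(E)/\kappa\big).\tag{7}$$
Write $x=N^{k-1}\eta$. We make two choices of $E$.

*A deleted diagonal.* Let $y=\frac14\min\{1,x\}^{1/k}$. Give each letter $u<N$ the mass $y/(N-1)$, and delete the points $(u,\dots,u)$ with $u<N$. The deleted mass is $y^k/(N-1)^{k-1}\le\min\{\eta/2,y^2\}$.

A box in $E$ omits each $u<N$ from at least one side. Thus $\sum_i(1-\pi(\mathcal A_i))\ge y$, and we may take $\kappa=e^{-y}$. By (7), $\Delta_{N,k}\ge y+\ln(1-y^2)\ge y/2$.

*A random deleted set.* Let $\pi$ be uniform, and delete each point independently with probability $\eta/8$. The deleted mass exceeds $\eta/2$ with probability at most $1/4$. Some box with at least $8kN/\eta$ points survives with probability at most $2^{kN}e^{-kN}<1/2$. Hence there is an admissible $E$ with $\kappa=8k/x$.

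The two choices give
$$\Delta_{N,k}\ge\max\Big\{\frac18\min\{1,x\}^{1/k},\ \ln\frac x{16k}\Big\}.$$
This implies the lower bounds in parts 1 and 2 of Theorem 3.

## V. Outer bound

Fix an $(\epsilon,n)$-achievable triple. We construct an auxiliary variable for the exact target $\bar P$ whose rates are close to those of the code.

For a measure $\mu$ on triples $(u,v,w)$ with total mass at most one, define
$$I_1(\mu)=\int\mu(dw)\,\mathbb D(\mu_{U|w}\|p),\qquad I_2(\mu)=\int\mu(dw)\,\mathbb D(\mu_{UV|w}\|\bar P).$$
These quantities have the following properties.

- We have $I_1\le I_2$, and both are additive over disjoint sets of values of $w$.
- If $\mu_{UV}=\bar P$, they equal $I(U;W)$ and $I(UV;W)$.
- Adjoining a variable $Z$ to $W$ increases each by at most $\int\mu(dw)\,I(UV;Z\mid W=w)$.

### A. Single-letterization

**Lemma 4.** There are pmfs $Q$ and $A$ on a countable set $\mathcal U\times\mathcal V\times\mathcal W$, with $U-W-V$ under $A$, such that
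$$\mathbb D(Q\|A)\le\eta,\qquad\mathbb D(Q_{UV}\|\bar P)\le\eta,\qquad I_1(Q)\le R+\eta,\qquad I_2(Q)\le R+R_0+\eta .$$
For $k$ nodes, all $k$ components are independent given $W$ under $A$.

*Proof.* Let $P$ be the joint law induced by the code, and let $J=(M,C)$. Define
$$\tilde P\ \propto\ P\cdot\min\{1,\ \bar P^{\otimes n}/P_{U^nV^n}\}.$$
The normalizing constant is at least $1-\epsilon/2=e^{-\lambda}$. Therefore $\tilde P\le e^\lambda P$ and $\tilde P_{U^nV^n}\le e^\lambda\bar P^{\otimes n}$. Expectations and mutual informations below are taken under $\tilde P$.

Set
$$D_1=\mathbb D(\tilde P_{U^nC}\|p^{\otimes n}P_C),\qquad D_2=\mathbb E\,\mathbb D(\tilde P_{V^n|U^nJ}\|P_{V^n|J}).$$
The chain rule gives $D_1+D_2\le\mathbb D(\tilde P\|P)\le\lambda$. Also $I(U^n;V^n|J)\le D_2$.

Let $T$ be an independent uniform time index, let $W=(J,U^{T-1},V^{T-1},T)$, and let $Q$ be the law of $(U_T,V_T,W)$. Define
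$$A(u,v,w)=p_u\,Q(w|u)\,b_w(v),$$
where $b_w=P_{V_t|J=j,V^{t-1}=v^{t-1}}$ is the decoder's own conditional law. Conditional laws at null events are chosen arbitrarily. For $k$ nodes, $b_w$ is a product over the decoders.

Superadditivity and convexity give $\mathbb D(Q_{UV}\|\bar P)\le\eta$ and $n\mathbb D(Q_U\|p)\le D_1$. Next,
$$n\mathbb D(Q\|A)=n\mathbb D(Q_U\|p)+\sum_t\mathbb E\,\mathbb D(\tilde P_{V_t|JU^tV^{t-1}}\|P_{V_t|JV^{t-1}})\le D_1+D_2 ,$$
because conditioning on $U^n$ instead of $U^t$ can only increase each summand.

For the rates, the chain rule gives
$$\begin{aligned}
nI_1(Q)&=\mathbb E\,\mathbb D(\tilde P_{U^n|J}\|p^{\otimes n})+\sum_tI(U_t;V^{t-1}|J,U^{t-1})\\
&\le I(U^n;M|C)+D_1+I(U^n;V^n|J)\le nR+\lambda,\\
nI_2(Q)&=I(U^nV^n;J)+\mathbb D(\tilde P_{U^nV^n}\|\bar P^{\otimes n})\le n(R+R_0)+\lambda .\qquad∎
\end{aligned}$$

### B. Trimming

**Lemma 5.** Let $\nu\le\mu$ be discrete measures of mass at most one with $\sum(\mu-\nu)^2/\mu\le\chi$. Then
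$$I_j(\nu)\le I_j(\mu)+\chi+\tfrac2e\sqrt\chi,\qquad j=1,2 .$$

*Proof.* Write $\nu=h\mu$, $\bar h(w)=\nu(w)/\mu(w)$ and $\imath=\ln(\mu_{UV|W}/\bar P)$. Then
$$I_2(\nu)=\sum\mu\,h\,\imath+\sum\mu\,\big(\phi(h)-\phi(\bar h)\big).$$
The second sum is at most $\chi$ by (2). The first is at most $I_2(\mu)+\sum\mu(1-h)\imath^-$. By Cauchy–Schwarz and (3), the last term is at most $\frac2e\sqrt\chi$.

For $I_1$, apply the same argument to the $(U,W)$-marginals, which also satisfy the hypothesis. ∎

Let $B=\bar P\,Q_{W|UV}$, so that $\mathbb D(Q\|B)\le\eta$. Thus $A$ has the Markov property, $B$ has the correct marginal, and $Q$ has the correct rates. We keep their common part
$$S=\min\{A,B,Q\}.$$

The function $\Xi=A\phi(Q/A)+B\phi(Q/B)$ sums to at most $2\eta$. By (2), it dominates $(\sqrt A-\sqrt Q)^2$ and $(\sqrt B-\sqrt Q)^2$. It also dominates $(\sqrt A-\sqrt B)^2$, because
$$\Xi=(\sqrt A-\sqrt B)^2+2\sqrt{AB}\,\phi\big(Q/\sqrt{AB}\big).$$
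Hence, for each $X\in\{A,B,Q\}$,
$$\sum(\sqrt X-\sqrt S)^2\le2\eta,\qquad\sum\frac{(X-S)^2}X\le8\eta .\tag{8}$$
The second bound uses $(X-S)^2\le4X(\sqrt X-\sqrt S)^2$.

Lemmas 4 and 5 now give
$$I_1(S)\le R+3\sqrt\eta+9\eta,\qquad I_2(S)\le R+R_0+3\sqrt\eta+9\eta .\tag{9}$$
The missing mass $r=\bar P-S_{UV}$ is nonnegative. By (8) with $X=B$ and Cauchy–Schwarz,
$$\sum_{u,v}r(u,v)^2/\bar P(u,v)\le8\eta .\tag{10}$$

### C. Restoring the Markov chain with a random list

**Lemma 6.** Let $A(u,v,w)=A(w)a_w(u)b_w(v)$ be a pmf, and let $S=(1-f)A$ with $0\le f\le1$ and $\sum Af^2\le\chi$. For every $\tau>0$, one can adjoin to $S$ a random set $\Lambda\subseteq\mathcal U$ such that $U-(W,\Lambda)-V$ and
$$\sum_wS(w)\,I(UV;\Lambda\mid W=w)\le\sum_uL_\tau(S_U(u))+\frac\chi\tau .$$

*Proof.* For each $w$, put $\alpha_x=a_w(x)/(a_w(x)+\tau)$. Given $(u,v,w)$, the list $\Lambda$ contains $u$. It contains each $x\ne u$ independently with probability $\alpha_x(1-f(x,v,w))$. Call this kernel $K(\cdot|u,v,w)$.

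Let $\Pi_{v,w}$ be the law of a set that contains *every* $x$ independently with probability $\alpha_x(1-f(x,v,w))$. Let $\Pi_w$ be the same law with $f=0$. Then
$$\mathbf 1\{u\in\ell\}\,\Pi_{v,w}(d\ell)=\alpha_u\,(1-f(u,v,w))\,K(d\ell|u,v,w).$$
The extended measure $S'=SK$ is therefore
$$S'(u,v,w,d\ell)=A(w)\,\big[(a_w(u)+\tau)\mathbf 1\{u\in\ell\}\big]\,\big[b_w(v)\Pi_{v,w}(d\ell)\big].\tag{11}$$
The first bracket does not involve $v$ and the second does not involve $u$. This proves the Markov chain.

Using $\Pi_w$ as the reference law, the conditional mutual information is at most
$$\sum_{u,v,w}S(u,v,w)\Big[\ln\frac1{\alpha_u}+\sum_{x\ne u}d\big(\alpha_x(1-f(x,v,w))\,\big\|\,\alpha_x\big)\Big].$$
By (2), the divergence indexed by $x$ is at most $a_w(x)f(x,v,w)^2/\tau$. Since $\sum_uS(u,v,w)\le A(w)b_w(v)$, we obtain
$$\sum_{u,v,w}S(u,v,w)\sum_{x\ne u}d\big(\alpha_x(1-f(x,v,w))\,\big\|\,\alpha_x\big)\le\frac\chi\tau .\tag{12}$$
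For the first term, note that $\sum_wS(u,w)/a_w(u)\le1$. Jensen's inequality then gives
$$\sum_wS(u,w)\ln\Big(1+\frac\tau{a_w(u)}\Big)\le L_\tau(S_U(u)).\qquad∎$$

### D. Proof of the rate constraints

By (8), Lemma 6 applies with $\chi=8\eta$. It yields a measure $S'$ that has the Markov property and whose $(U,V)$-marginal is $\bar P-r$.

Assign the missing mass $r(u,v)$ to a new auxiliary symbol $(\star,u)$. This symbol determines $U$, so the Markov property is preserved. Write $r_u=\sum_vr(u,v)$. The new symbols contribute to each of $I_1$ and $I_2$ at most
$$\sum_{u,v}r\ln\frac r{r_u\bar P}=\sum_ur_u\ln\frac\tau{r_u}+\sum_{u,v}r\ln\frac r{\tau\bar P}\le\sum_uL_\tau(r_u)+\frac{8\eta}{e\tau},$$
by $\ln y\le y/e$ and (10).

We now have an admissible auxiliary variable for $\bar P$. Since $S_U(u)+r_u=p_u$, concavity gives
$$L_\tau(S_U(u))+L_\tau(r_u)\le L_{2\tau}(p_u).$$
Both mutual informations therefore exceed the bounds in (9) by at most
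$$\sum_uL_{2\tau}(p_u)+\frac{16(1+1/e)\,\eta}{2\tau}.$$
As $16(1+1/e)<22$, taking the infimum over $\tau$ proves Theorem 2. ∎

On $N$ letters, concavity gives $\sum_uL_\tau(p_u)\le\ln(1+N\tau)$. Choosing $\tau=22\eta$ in $\Gamma_p(22\eta)$ yields $\Delta_{N,2}\le\ln(1+22N\eta)+13$ for $\eta\le1$. This completes part 2 of Theorem 3. Parts 1 and 3 are completed in Appendices C and D, and Theorem 4 is proved in Appendix E.

## VI. Discussion on the result

### A. Comparison with the normal approximation

For $\epsilon<1/2$ and $R_0=0$, the characterization (1) would imply
$$\liminf_{n\to\infty}\sqrt n\,\big(R_{\epsilon,n}(\bar P,0)-C_{\rm W}(\bar P)\big)\ge0 .$$
Theorem 4 contradicts this for all large even $N$. Thus the closed result claimed in [1, Remark 1] does not hold.

Changing the sign or the argument of $\mathsf Q^{-1}$ would not repair it. By (3), every information density $\imath(UV;W)$ on $N\times N$ letters has standard deviation $O(\ln N)$. By Theorems 3 and 4, the true coefficient can have order $\sqrt N$.

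The sum-rate converse in [1, Appendix D] has the additional slack $4\epsilon\ln(|\mathcal U||\mathcal V|/\epsilon)$. For $\epsilon<1/8$, this does not give a bound that is uniform in the target either. At fixed $n$ the slack is $8\epsilon\ln N+O(1)$, whereas the worst-case gap is $\ln N-O(1)$.

The two directions of the coding theorem therefore need very different blocklengths. For fixed $\epsilon$, Lemma 2 achieves the rate $C_{\rm W}+o(1)$ for all $N\times N$ targets once $n\gg\ln^2N$. The lower bound $C_{\rm W}-o(1)$ holds for all such targets if and only if $n\gg N$.

### B. Trade-off between $\epsilon$ and rate

Suppose that $R\le R_\infty(\bar P,R_0)-\gamma$ with $\gamma>0$. Theorem 2 and Lemma 3 force $\eta\ge\eta_0$ for some $\eta_0>0$ depending only on $p$ and $\gamma$. In other words,
$$2-\epsilon\le2e^{-n\eta_0}.$$
This is an exponential strong converse that is uniform over the target channel.

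The argument also covers Wyner's model, in which both sequences are generated from $M$. Take $J=M$ in Lemma 4. Then $D_2\le\lambda$ and $\mathbb D(Q_U\|p)\le\mathbb D(Q_{UV}\|\bar P)\le\eta$, so $\mathbb D(Q\|A)\le2\eta$. Also $I_1(Q)\le I_2(Q)\le R+\eta$. Theorem 2 therefore holds with $2\eta$ in place of $\eta$. This proves the conjecture of [11] for countable alphabets when one marginal has finite entropy.

Some constants remain undetermined. For a fixed source, the two sides of Corollary 1 differ by a factor of order $1/\sqrt\epsilon$. The constant $\sqrt8$ in Theorem 3 is shown to be sharp only as $\epsilon\to2$. All our extremal examples have $R_0=0$, and we do not determine the gap at a prescribed positive $R_0$.

## Appendix A. Proof of Lemma 1

Let $0<\rho<1$ and $s=\sqrt\rho$. Put
$$b=\frac1{2s}\ln\frac{1+s}{1-s},\qquad m=\ln(1+s)+b(1-s),$$
and
$$F(x,y)=\phi(x)+\phi(y)+bxy-m(x+y).$$
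The function $F$ is coercive on $[0,\infty)^2$, and its inward derivative on the axes is $-\infty$. Its minimum is therefore attained at an interior stationary point.

The stationary points satisfy $y=T(x)$ and $x=T(y)$, where $T(x)=e^{m-bx}$. The map $T$ swaps $1-s$ and $1+s$ and has a fixed point $x_0$ between them. So $T\circ T$ has at least three fixed points.

Its derivative is $b^2ye^{m-by}$ with $y=T(x)$, which is strictly unimodal. By Rolle's theorem there are no further fixed points, and the derivative equals $1$ once on each side of $x_0$. Hence $b^2x_0^2>1$, and the Hessian of $F$ at $(x_0,x_0)$ has negative determinant.

The minimum is thus attained at $(1+s,1-s)$, which gives
$$F(x,y)\ge\psi(\rho)+b(1-\rho)-2m .$$
Taking expectations proves part 2 for $0<\rho<1$. Letting $s\to0$, so that $b,m\to1$, proves part 1.

The case $\rho=0$ is trivial. If $\rho=1$, then $XY=0$ almost surely. With $\alpha=\mathbb P\{X>0\}$, Jensen's inequality gives
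$$\mathbb E\phi(X)+\mathbb E\phi(Y)\ge-\ln\big(\alpha(1-\alpha)\big)\ge\ln4=\psi(1).\qquad∎$$

## Appendix B. Proof of Lemma 3

For part 1, replace $\tau$ by $\sqrt K\tau$ and use $L_{\sqrt K\tau}\le\sqrt KL_\tau$.

For part 2, put $y=\tau/(1+\tau)$. Then $\sum_uL_\tau(p_u)\ge\ln(1+\tau)\ge y$, and
$$y+\eta/\tau=y+\eta/y-\eta\ge2\sqrt\eta-\eta\ge\sqrt\eta .$$
Since $p$ has finite entropy, $\sum_uL_\tau(p_u)\to0$ as $\tau\to0$ by dominated convergence. Taking $\tau=\sqrt\eta$ shows that $\Gamma_p(\eta)\to0$.

In part 3, the upper bound follows from $\min\{p_u,\tau\}\le L_\tau(p_u)/\ln2$. For the lower bound, consider any $\tau'>0$ in the infimum. If $\tau'\ge\tau$, use monotonicity. If $\tau'<\tau$, then
$$L_\tau(p_u)-L_{\tau'}(p_u)\le\frac{p_u\tau}{p_u+\tau'}\le\frac\tau{\tau'}\min\{p_u,\tau\},$$
and the right side sums to $\eta/\tau'$. ∎

## Appendix C. Proof of the outer bound for $k$ nodes

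Write $(u,v)=(x_1,\dots,x_k)$ and fix $\tau\le1$. We separate the coordinates one at a time.

At stage $i$ we have a pmf $A_i$ under which all coordinates are independent given the auxiliary variable. We also have a measure $S_i=(1-f_i)A_i$ whose $(x_1,\dots,x_k)$-marginal is at most $\bar P$. The function $f_i\in[0,1]$ does not depend on $x_1,\dots,x_{i-1}$, and
$$\sum A_if_i^2\le\chi_i:=8^i\eta/\tau^{i-1}.$$
Section V.B provides stage $1$.

Apply Lemma 6 with $x_i$ in the role of $u$ and the other coordinates in the role of $v$. This gives $S_i'$ and increases $I_1$ and $I_2$ by at most $\ln(1+N\tau)+\chi_i/\tau$.

Let $A_{i+1}$ be the result of the same construction with $f=0$. By (11), all coordinates are independent given $(W,\Lambda)$ under $A_{i+1}$. Moreover,
$$S_i'=gA_{i+1},\qquad g=\Pi_{v,w}(\ell)/\Pi_w(\ell),$$
and $g$ does not depend on $x_1,\dots,x_i$. If $i=k-1$, all coordinates are conditionally independent under $S_i'$, and we stop.

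Otherwise, the chain rule, (2) and (12) give
$$\sum A_{i+1}\phi(g)\le\sum A_i\phi(1-f_i)+\chi_i/\tau\le2\chi_i/\tau .$$
Set $S_{i+1}=\min\{S_i',A_{i+1}\}$, so that $f_{i+1}=\max\{1-g,0\}$. By (2), $(g-1)^2\le4\max\{1,g\}\,\phi(g)$. Therefore
$$\sum A_{i+1}f_{i+1}^2\le\chi_{i+1},\qquad\sum\frac{(S_i'-S_{i+1})^2}{S_i'}\le\min\{1,\chi_{i+1}\}.$$
By Lemma 5, this trimming costs at most $2\sqrt{\chi_{i+1}}$. This completes the step.

Let $r$ be $\bar P$ minus the marginal of $S_{k-1}'$. It is the sum of the marginals of all trimmed parts. By (10), the last display and the triangle inequality,
$$\|r/\bar P\|_{L^2(\bar P)}\le\sum_{i=1}^{k-1}\sqrt{\chi_i}\le k\sqrt{\chi_{k-1}} .$$
Assign this mass to new auxiliary symbols that reveal all $k$ coordinates. By (3), they contribute at most
$$\sum r\ln(1/\bar P)\le\|r/\bar P\|_{L^2(\bar P)}\,(k\ln N+1).\tag{13}$$
Adding all the costs, including those in (9), gives
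$$\Delta_{N,k}\lesssim_k\ln(1+N\tau)+\frac\eta{\tau^{k-1}}+\sqrt{\frac\eta{\tau^{k-2}}}\,\ln N .$$

Let $x=N^{k-1}\eta$. If $x\le1$, take $\tau=(\eta/N)^{1/k}$. Each of the three terms is then at most $N\tau=x^{1/k}$.

If $x\ge1$, take $\tau=\eta^{1/(k-1)}$, so that $N\tau=x^{1/(k-1)}\ge1$. The second term equals $1$, and the third is $\sqrt\tau\ln N\le\ln(N\tau)+1$.

In both cases $\Delta_{N,k}\lesssim_k\ln(1+x^{1/k})$. ∎

## Appendix D. Proof of the sharp constant

### 1) Upper bound

We replace the list by many small Gaussian observations. The cost of one step is in the spirit of the local nuclear-norm formula of [17].

**Lemma 7.** Let $P$ be a pmf and $\Pi$ a product pmf on $N\times N$ letters. If $\cos\vartheta=\sum\sqrt{P\Pi}$ with $\vartheta\in[0,\pi/2]$, then
$$C_{\rm W}(P)\le(2\sqrt N+5\ln N+2)\sin\vartheta .$$

*Proof.* Put $\kappa=\sqrt N+2\ln N+1$. We first show that full-support pmfs $P_0$ and $P_1=e^gP_0$ satisfy
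$$C_{\rm W}(P_1)\le C_{\rm W}(P_0)+\kappa\,e^{\|g\|_\infty}\|g\|_{L^2(P_0)} .\tag{14}$$

Let $W$ be optimal for $P_0$, with conditional laws $a_w\otimes b_w$, and use the same kernel $P_{W|UV}$ under $P_1$. We have $0\le\mathbb D(P_{W|uv}\|P_W)\le-\ln P_0(u,v)$. By Cauchy–Schwarz and (3), $I(UV;W)$ increases by at most $(2\ln N+1)\|e^g-1\|_{L^2(P_0)}$.

For $t>0$, define vectors indexed by the support of $a_w$:
$$\xi_u(x)=\sqrt{t/a_w(x)}\;\mathbf 1\{x=u\},\qquad\zeta_v(x)=\sqrt{a_w(x)/t}\;g(x,v).$$
Adjoin a Gaussian vector $Z$ with mean $\xi_U+\zeta_V$ and identity covariance. Since $\langle\xi_u,\zeta_v\rangle=g(u,v)$, the only factor of its density involving both $u$ and $v$ is $e^{-g(u,v)}$. This cancels the factor $e^g$, so $U-(W,Z)-V$ under $P_1$.

Using the standard Gaussian as reference law, and $\mathbb E_{P_0}g\le0$, we get
$$I(UV;Z|W)\le\tfrac12e^{\|g\|_\infty}\,\mathbb E_{P_0}|\xi_U+\zeta_V|^2\le\tfrac12e^{\|g\|_\infty}\big(Nt+\|g\|^2_{L^2(P_0)}/t\big).$$
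Optimizing over $t$ proves (14).

Now suppose that $P$ and $\Pi$ have full support. Let $\sqrt{P_\theta}$, for $0\le\theta\le\vartheta$, be the unit-speed great-circle arc from $\sqrt\Pi$ to $\sqrt P$. Along this arc, $\|\partial_\theta\ln P_\theta\|_{L^2(P_\theta)}=2$. Applying (14) on partitions with mesh tending to zero gives $C_{\rm W}(P)\le2\kappa\vartheta$.

The cardinality bound and compactness make $C_{\rm W}$ lower semicontinuous, so this bound extends to all $P$ and $\Pi$.

If $2\kappa\sin\vartheta\ge\ln N$, the lemma follows from $C_{\rm W}(P)\le\ln N$. Otherwise, $\vartheta\le\sin\vartheta+\sin^2\vartheta$ gives $2\kappa\vartheta\le(2\kappa+\ln N)\sin\vartheta$. ∎

Take $S$ and $A$ from Section V.B. Let $\vartheta_w$ be the angle between $\sqrt{S_{UV|w}}$ and $\sqrt{A_{UV|w}}$. The quantity $S(w)\sin^2\vartheta_w$ is the squared distance from $\sqrt{S(\cdot,\cdot,w)}$ to the line through $\sqrt{A(\cdot,\cdot,w)}$. By (8),
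$$\sum_wS(w)\sin^2\vartheta_w\le2\eta .$$

For each $w$, adjoin an optimal Wyner variable for $S_{UV|w}$. By Lemma 7 and Cauchy–Schwarz, this costs at most $(2\sqrt N+5\ln N+2)\sqrt{2\eta}$. By (10) and (13), the missing mass costs at most $\sqrt{8\eta}\,(2\ln N+1)$. Adding $12\sqrt\eta$ from (9) proves the upper bound in part 3 of Theorem 3.

### 2) Lower bound

For $\rho\in[0,1]$, consider the target with uniform marginals
$$\bar P_\rho(u,v)=\frac1{N^2}\begin{cases}1-\rho,&u=v,\\[2pt]1+\dfrac\rho{N-1},&u\ne v.\end{cases}$$
Apply Lemma 1 to $X=N\,\mathbb P\{U=u|W\}$ and $Y=N\,\mathbb P\{V=u|W\}$ for each $u$. With (4) and (2), this gives
$$C_{\rm W}(\bar P_\rho)\ge\psi(\rho)-d\Big(\frac{1-\rho}N\Big\|\frac1N\Big)\ge\rho-\frac{\rho^2}{N-1}.\tag{15}$$

Fix $\delta\in(0,1)$ and take $\rho=(1-\delta)\sqrt{8(N-1)\eta}$. In the stated regime, $\rho\to0$ and $\lambda\to\infty$.

Under $\bar P_{\rho/2}^{\otimes n}$, consider its log-likelihood ratios against $\bar P_0^{\otimes n}$ and against $\bar P_\rho^{\otimes n}$. Both have mean
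$$(1+o(1))\frac{n\rho^2}{8(N-1)}=(1+o(1))(1-\delta)^2\lambda$$
and variance $O(n\rho^2/N)=O(\lambda)$. By Chebyshev's inequality, both are at most $(1-\delta)\lambda$ with probability tending to one. Hence, eventually,
$$\sum\min\{\bar P_0^{\otimes n},\bar P_\rho^{\otimes n}\}\ge\tfrac12e^{-(1-\delta)\lambda}\ge e^{-\lambda}.$$

Independent uniform outputs thus meet the tolerance at rate zero. By (15), $\liminf\Delta_{N,2}/\sqrt{8N\eta}\ge1-\delta$. Letting $\delta\to0$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

### 1) Finite alphabets

Let $N$ be even, and let $W$ be uniform on the vectors in $\{\pm1\}^N$ with zero sum. Given $W$, draw $U$ and $V$ independently with probabilities
$$(1+\sqrt\rho\,W_u)/N\qquad\text{and}\qquad(1-\sqrt\rho\,W_v)/N .$$
Since $\mathbb E[W_uW_v]=-1/(N-1)$ for $u\ne v$, the pair has law $\bar P_\rho$.

By (4), this $W$ attains the first bound in (15), so it is optimal. For $\rho\le1/2$, it satisfies $|\imath(UV;W)|\le3$. At $\rho=1/2$,
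$$\frac{d}{d\rho}C_{\rm W}(\bar P_\rho)=\psi'(\rho)-\frac1N\ln\frac{1+\rho/(N-1)}{1-\rho}\ge\frac76-\frac{\ln3}2>\frac12 .$$

Take the target $\bar P_{1/2}$ and, for large $n$, put $\rho_n=\frac12-\frac\epsilon5\sqrt{N/n}$. By (2), $n\mathbb D(\bar P_{\rho_n}\|\bar P_{1/2})\le8\epsilon^2/75$. By Pinsker's inequality, the two $n$-fold products are within $L^1$ distance $\epsilon/2$.

The two targets have the same source. Applying Lemma 2 to $\bar P_{\rho_n}$ with $\delta=\epsilon/2$ and $\sigma=3$ gives
$$R_{\epsilon,n}(\bar P_{1/2},0)\le C_{\rm W}(\bar P_{1/2})-\frac\epsilon{10}\sqrt{\frac Nn}+\frac{12}{\sqrt{\epsilon n}}+O(1/n).$$

### 2) Countable alphabets

Choose $z>1$ with $\beta=(z-1)/(2z-1)$, and let $\pi_j\propto j^{-z}$ for $j\ge1$. For $m\le\infty$, define a target on $(\mathbb N\times\{\pm1\})^2$ by
$$P^{(m)}\big((j,b),(j',b')\big)=\tfrac14\pi_j\pi_{j'}\big(1+bb'\,\mathbf 1\{j=j'\le m\}\big).$$
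Set $\bar P=P^{(\infty)}$. All these targets have the same source, which has finite entropy.

To generate $P^{(m)}$, let $W$ be a table of $m$ independent fair signs. Each node independently draws an index from $\pi$. It outputs the index together with the table entry, or with a private sign if the index exceeds $m$.

The information density is $\ln2$ times the number of distinct table entries read. Hence it lies in $[0,\ln4]$, and
$$I(UV;W)=\ln2\sum_{j\le m}(2\pi_j-\pi_j^2).\tag{16}$$

This $W$ is optimal when $m=\infty$. Indeed, $\bar P$ vanishes at every pair $((j,b),(j,-b))$. For any admissible $W'$, Lemma 1 with $\rho=1$, applied to each such pair, gives $I(U;W')+I(V;W')\ge\ln4$. Since $I(U;V)=\ln2\sum_j\pi_j^2$, identity (4) shows that $I(UV;W')$ is at least the value in (16).

Finally,
$$\|\bar P-P^{(m)}\|_1=\sum_{j>m}\pi_j^2\asymp_z m^{1-2z}.$$
Choose $m\asymp_{z,\epsilon}n^{1/(2z-1)}$ so that this distance is at most $\epsilon/(2n)$. The $n$-fold products are then within $\epsilon/2$. Applying Lemma 2 to $P^{(m)}$ and using (16), we get for large $n$
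$$C_{\rm W}(\bar P)-R_{\epsilon,n}(\bar P,0)\ge\ln2\sum_{j>m}\pi_j-O(n^{-1/2})\asymp_{z,\epsilon}n^{-\beta}.$$
Theorem 2, with $\Gamma_p$ evaluated as in Remark 1, gives the matching upper bound. ∎
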